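# Online Allocation of Display Ads with Delivery Caps on Arbitrary Time Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser who wants a campaign spread over time can cap the number of impressions that count toward it in various periods. Bhalgat, Feldman and Mirrokni gave a $(1-1/e)$-competitive algorithm for this problem with free disposal, under two restrictions: every capped period begins at the start of the campaign, and consecutive caps differ by a large amount. We remove both. Each advertiser may cap any family of contiguous time windows, overlapping in any way. As in their model, weights are arbitrary and the impressions that count are chosen at the end. If every cap is at least $B$, our deterministic algorithm has competitive ratio at least $1-1/e-1/\sqrt B$, whatever the number, length and overlap of the windows. If all caps are multiples of $g$, we obtain $1-(1+1/g)^{-g}$, which is optimal for deterministic algorithms. We also obtain $1-1/e-2/\sqrt B$ for impressions of size at most 1 and window budgets of at least $B$. Overlapping windows make the valuations non-submodular, so the known general results for online allocation do not apply. Contiguity cannot be dropped: with one cap per advertiser on a non-contiguous period, no randomized algorithm achieves $0.579$, however large the caps are.

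**Keywords:** Online Matching, Ad Allocation, Free Disposal, Smooth Delivery, Sliding Windows

## 1. INTRODUCTION

A display advertising contract says how many impressions an advertiser will pay for, and the advertiser also cares about when they are shown. A month of advertising delivered in one afternoon is not what was bought. The publisher must take this into account while assigning each impression on arrival, without knowing the traffic to come.

Bhalgat, Feldman and Mirrokni [1] modeled this requirement by *prefix caps*: advertiser $i$ pays for at most $N(i,k)$ impressions from the first $k$ time intervals. They work with free disposal [4], so an advertiser may receive extra impressions and is credited with the best subset that respects its caps. Their main theorem gives ratio $1-1/e$ when every increment $N(i,k)-N(i,k-1)$ is large.

Prefix caps stop a campaign from running ahead of schedule, but they allow the whole contract to be delivered in the last interval. To rule out bursts, one needs caps such as "at most 500 impressions in any hour and at most 20,000 in any seven days". These windows cross one another, and crossing changes the structure of the problem.

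For example, take three impressions of weight 1, with a cap of 1 on $\{1,2\}$ and on $\{2,3\}$. Impression 3 adds nothing to the set $\{2\}$, but it adds 1 to the larger set $\{1,2\}$. The valuation is therefore not submodular, and the feasible sets do not form a matroid. Replacing each impression by $B$ copies gives the same behavior with caps of $B$.

**Our Results and Techniques.** We allow each advertiser an arbitrary family of contiguous windows, each with its own cap. Weights and arrival order are adversarial, and free disposal has the same meaning as in [1].

1. *Large caps.* If all caps are at least $B$, a deterministic algorithm has ratio at least $1-1/e-1/\sqrt B$ (Theorem 3.1). The constant $1-1/e$ is optimal even for randomized algorithms and a single large cap [11]. The case of prefix caps gives the main theorem of [1] with no condition on the increments.
2. *Caps with a common divisor.* If all caps are multiples of $g$, the ratio is at least $1-(1+1/g)^{-g}$ (Theorem 3.1). No deterministic algorithm does better, even with a single cap $g$ [8]. This settles the deterministic ratio for sliding windows with cap $g$. Taking $g=1$ extends the $1/2$ guarantee of [1] to arbitrary windows and integer caps.
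3. *Budgets.* If impressions have sizes of at most 1 and every window has a budget of at least $B$, the ratio is at least $1-1/e-2/\sqrt B$ (Theorem 3.2).
4. *Non-contiguous periods.* With three intervals and caps on intervals $\{1,2\}$ and $\{1,3\}$, no randomized algorithm achieves $0.579$, even with 0/1 weights and large caps (Theorem 4.1).

The algorithm evaluates each advertiser's impressions under several scaled-down copies of its caps. It is greedy with respect to an exponential average of these values.

The main technical step is a *reservation lemma* (Lemma 3.2). At each arrival, one can ask how much of the value collected so far would be lost by making room for the new impression. Each such cost is measured against a different past and a different optimal solution. We show that, over any feasible set of impressions, the costs add up to no more than the final value of the capacity that the set would occupy. The proof sweeps forward in time, uncrossing two cumulative delivery curves at each step.

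**Related Work.** With one large constraint per advertiser, ratio $1-1/e$ was obtained for AdWords by Mehta et al. [11] and for Display Ads by Feldman et al. [4]. Kell and Panigrahi [10] extended the AdWords result to laminar budgets, and showed that general overlapping budgets admit no constant ratio.

The closest general results are due to Hathcock et al. [7] and Patton [13]. The first gives a fractional $(1-1/e)$-competitive algorithm for polymatroid constraints with free disposal, and an integral one for small bids when values equal costs. The second gives a fractional $(1-1/e)$-competitive algorithm for concave objectives with diminishing returns. By the example above, crossing windows belong to neither class.

Prefix caps can be viewed as inventory that is replenished over time. Feng, Niazadeh and Saberi [5] introduced batching to handle small replenishments. Kang, Liu and Udwani [9] made batching a black-box reduction, with loss $O(\sqrt{\log B/B})$ for AdWords with initial inventory $B$. For prefix caps alone, batching combined with [4] would also remove the condition on increments. That argument treats each batch of capacity as a separate advertiser, and we know of no such decomposition for crossing windows.

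A sliding window resembles a reusable resource. For reusable resources, ratio $1-1/e$ is known for large inventories [5, 6], and for unit inventories with a common duration [2]. In those results the reward per unit of a resource does not vary with the request, and there is no disposal. For a single small cap with arbitrary weights, the best randomized ratio we know of is $0.6$, due to Farhadi and Hajiaghayi [3]. We do not improve that bound.

Several of our ingredients come from earlier work. The exponential weights are those of [4, 8]. Averaging an objective over its rescalings follows Patton [13], and our rounding of the caps is in the spirit of batching [5, 9]. The idea that diminishing returns are needed only along one ordering of the items, and that greedy is then $1/2$-competitive, is due to Udwani [15, 16]. Taking minima and maxima of cumulative sums is a standard device in discrete convex analysis [12].

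**Organization.** Section 2 defines the problem. Section 3 presents the algorithm, its analysis and the extension to budgets. Section 4 proves the bound for non-contiguous periods.

## 2. PRELIMINARIES

There are $n$ advertisers, and impressions $1,\dots,m$ arrive in this order. Time is divided into intervals. When impression $j$ arrives, the algorithm learns its interval and the weights $w(i,j)\ge0$. It must then assign $j$ to at most one advertiser.

A *window* is a set of consecutive intervals. We identify it with the impressions arriving in it, which form a set of consecutive indices. Advertiser $i$ has a nonempty finite family $\mathcal W_i$ of windows and a positive integer cap $N(i,I)$ for each $I\in\mathcal W_i$, all known in advance. A cap of zero can be expressed by setting the weights in that window to zero. We write $B$ for the smallest cap.

A set $S$ of impressions is *feasible* for $i$ if $|S\cap I|\le N(i,I)$ for all $I\in\mathcal W_i$. Let $\mathrm{val}_i(S)$ be the largest weight of a feasible subset of $S$. If the algorithm assigns $S_i$ to advertiser $i$, its value is
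$$\mathrm{ALG}=\sum_i\mathrm{val}_i(S_i).$$
As in [1], the subset that counts is chosen after all arrivals. With crossing windows, it may contain an impression that an earlier best subset omitted. OPT is the largest total weight of disjoint feasible sets $O_1,\dots,O_n$. The model of [1] is the case in which every window starts with the first interval.

For $y\in\mathbb R^m_{\ge0}$, write $y(I)=\sum_{j\in I}y_j$. Let $y^{<j}$ be $y$ with coordinates $j,\dots,m$ set to zero, and let $e_j$ be the $j$th unit vector. For a given advertiser, we say that $y$ *fits* a capacity vector $c$ if $y(I)\le c(I)$ for all of its windows $I$. We drop the index $i$ when the advertiser is fixed.

## 3. THE AD ALLOCATION ALGORITHM

Fix an advertiser. Given unit values $v\ge0$, supplies $x\ge 0$ and capacities $c\ge0$, let $F(c,x)$ be the optimum of the following LP.

$$
\begin{array}{lll}
\text{Maximize:} & \sum_j v_jy_j\\
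\text{Subject to:} & y(I)\le c(I) & \text{for each } I\in\mathcal W,\\
& 0\le y_j\le x_j & \text{for each } j.
\end{array}
$$

The function $F$ is nondecreasing in $c$ and in $x$. Until Section 3.3, we take $v_j=w(i,j)$ and let $x$ be the indicator vector of the assigned impressions. The ones in each constraint row are consecutive, so the matrix is totally unimodular [14]. This gives the following fact.

**FACT 1.** *If $x$ is the indicator vector of $S$, then $F(N,x)=\mathrm{val}(S)$.*

### 3.1 The Layered-Exp Algorithm

For each advertiser, choose a positive integer $g$ that is no larger than its smallest cap, and put
$$d(I)=\left\lfloor\frac{N(I)}g\right\rfloor,\qquad \theta=\min_{I\in\mathcal W}\frac{d(I)}{N(I)}\in(0,1].$$
*Layer* $l$, for $l=0,\dots,g$, has capacities $ld$ and value $f_l(x)=F(ld,x)$. The advertiser's *score* is an exponential average of its layers:
$$V(x)=\sum_{l=1}^g\alpha_lf_l(x),\qquad \alpha_l=\frac{\theta(1+\theta)^{l-1}}{(1+\theta)^g-1}.$$
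Initially $x_i=0$ for every advertiser $i$.

> **Algorithm 1: One Iteration of Layered-Exp**
>
> 1. When impression $j$ arrives, compute $\Delta_i(j)=V_i(x_i+e_j)-V_i(x_i)$ for every $i$.
> 2. Assign $j$ to an advertiser $i$ that maximizes $\Delta_i(j)$.
> 3. Set $x_i\leftarrow x_i+e_j$.

An iteration solves $g_i$ new linear programs for advertiser $i$. They involve only impressions that have already arrived.

**Interpretation of the Algorithm.** Suppose that an advertiser has a single cap $N$ covering the whole horizon, and take $g=N$. Let $u_1\ge u_2\ge\cdots$ be the weights it has received, padded with zeros. Then $f_l=u_1+\dots+u_l$, and its bid for an impression of weight $w$ is $\sum_l\alpha_l(w-u_l)^+$. For $w\ge u_1$, this is $w$ minus the exponential average used in [1, 4].

With several windows, $u_l$ is replaced by the value that layer $l$ loses in making room for the impression. Making room may set off a chain of removals and reinstatements reaching far into the past. The LP accounts for the whole chain.

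### 3.2 Analysis of the Layered-Exp Algorithm

This section proves our main theorem.

**THEOREM 3.1.** *For arbitrary families of windows, Layered-Exp satisfies*
$$\mathrm{ALG}\ \ge\ \min_i\left(1-(1+\theta_i)^{-g_i}\right)\cdot\mathrm{OPT}.$$
*In particular:*

*(a) With $g_i=\lceil\sqrt{B/2}\,\rceil$ for all $i$, the ratio is at least $1-1/e-1/\sqrt B$.*

*(b) If, for each $i$, all caps of advertiser $i$ are multiples of $g_i$, the ratio is at least $1-(1+1/g)^{-g}$, where $g=\min_ig_i$.*

*(c) With $g_i=1$ for all $i$, the ratio is at least $1/2$.*

We begin with an exchange between two delivery schedules. Think of $a$ as a schedule followed by $\gamma$ units of load at time $j$. The exchange moves that load to the other schedule.

**LEMMA 3.1.** *Let $a,b\ge0$ be supported on $\{1,\dots,j-1\}$, and let $\gamma\ge0$. There are vectors $a',b'$, also supported on this set, with $a'+b'=a+b$ and the following properties for every set $I$ of consecutive indices.*

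*(i) If $I\subseteq\{1,\dots,j-1\}$, then $a'(I)$ and $b'(I)$ both lie between $a(I)$ and $b(I)$.*

*(ii) If $j\in I$, then $a'(I)\le a(I)+\gamma$ and $b'(I)+\gamma=\max\{a(I)+\gamma,\ b(I)\}$.*

PROOF. For $1\le s\le j$, define
$$A_s=\gamma+\sum_{k\ge s}a_k,\qquad C_s=\sum_{k\ge s}b_k,\qquad P_s=\min\{A_s,C_s\},\qquad Q_s=\max\{A_s,C_s\}.$$
Then $P_j=0$ and $Q_j=\gamma$. For $s<j$, set $a'_s=P_s-P_{s+1}$ and $b'_s=Q_s-Q_{s+1}$. Since $P+Q=A+C$, we have $a'+b'=a+b$.

For (i), let $I=\{s,\dots,u-1\}$ with $u\le j$. Let $\lambda$ be the smaller and $\mu$ the larger of $a(I)$ and $b(I)$. Then
$$A_u+\lambda\le A_s\le A_u+\mu,\qquad C_u+\lambda\le C_s\le C_u+\mu.$$
Taking minima gives $\lambda\le P_s-P_u\le\mu$, and taking maxima gives $\lambda\le Q_s-Q_u\le\mu$. These two differences are $a'(I)$ and $b'(I)$.

For (ii), let $s$ be the first index of $I$. Then $a'(I)=P_s\le A_s=a(I)+\gamma$, and $b'(I)+\gamma=Q_s$. □

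Now fix an advertiser, values $v$, supplies $x$ and capacities $c$. Define
$$\phi_j(q)=\max\{\,v\cdot y\ :\ 0\le y\le x^{<j},\ \ y+qe_j\text{ fits }c\,\}.$$
This is the best value obtainable from the impressions before $j$ when $q$ units of room are reserved at time $j$. It is defined for $0\le q\le\min_{I\ni j}c(I)$, and for all $q\ge0$ if no window contains $j$. As an LP value with $q$ on the right-hand side, it is concave and nonincreasing. Also $\phi_j(0)=F(c,x^{<j})$.

**LEMMA 3.2 (Reservation Lemma).** *Let $r\ge0$, and let $y,\gamma\in\mathbb R^m_{\ge0}$ satisfy $y\le x$ and*
$$y(I)+\gamma(I)+r\le c(I)\qquad\text{for every window } I.$$
*Then*
$$F(c,x)\ \ge\ v\cdot y+\sum_{j=1}^m\big(\phi_j(r)-\phi_j(r+\gamma_j)\big).$$

PROOF. We process $j=1,\dots,m$ in order. Step $j$ sets $\gamma_j$ to zero and changes coordinates of $y$ before $j$. We maintain the following invariant just before step $j$.

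> We have $0\le y\le x$. The vector $z=y+\gamma$ fits $c$. Every window containing an index $\ge j$ satisfies $z(I)\le c(I)-r$.

It holds for $j=1$ by hypothesis.

At step $j$, let $a=y^{<j}$ and let $b$ attain $\phi_j(r)$. Apply Lemma 3.1 to $a$, $b$ and $\gamma_j$, obtaining $a'$ and $b'$. Property (i), applied to single indices, gives $0\le a',b'\le x^{<j}$. Replace $y^{<j}$ by $a'$, and set $\gamma_j$ to zero.

*The invariant is preserved.* There are three kinds of windows.

- If $I$ lies before $j$, its new load is $a'(I)\le\max\{a(I),b(I)\}\le c(I)$.
- If $I$ contains $j$, its load changes by $a'(I)-a(I)-\gamma_j$, which is at most 0 by (ii).
- If $I$ lies after $j$, its load is unchanged.

*The value increases.* We claim that $b'+(r+\gamma_j)e_j$ fits $c$, where $\gamma_j$ denotes the value before this step. For windows before $j$, this follows from (i). Windows after $j$ have load zero. For a window $I$ containing $j$, the invariant gives $a(I)+\gamma_j\le c(I)-r$, and the choice of $b$ gives $b(I)\le c(I)-r$. By (ii), $b'(I)+\gamma_j\le c(I)-r$. This proves the claim.

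It follows that $v\cdot b'\le\phi_j(r+\gamma_j)$. Since $a'+b'=a+b$, step $j$ increases $v\cdot y$ by
$$v\cdot a'-v\cdot a=v\cdot b-v\cdot b'\ \ge\ \phi_j(r)-\phi_j(r+\gamma_j).$$

After step $m$, the vector $y$ is feasible for the LP defining $F(c,x)$. Summing the increases proves the lemma. □

From now on, $x$ denotes the advertiser's supply vector at the end of the run. Its state when $j$ arrived was $x^{<j}$. The gain that $j$ offered to layer $l$, whether or not the advertiser received it, was
$$\delta_l(j)=f_l(x^{<j}+e_j)-f_l(x^{<j}).$$
Thus $\Delta(j)=\sum_l\alpha_l\delta_l(j)$.

**LEMMA 3.3.** *For every feasible set $O$ and every $1\le l\le g$,*
$$\theta\sum_{j\in O}\big(w(i,j)-\delta_l(j)\big)\ \le\ f_l(x)-f_{l-1}(x).\tag{1}$$

PROOF. Define $\phi_j$ using the capacities $c=ld$. These are all at least 1, so $\phi_j(1)$ is defined. Adding impression $j$ to a solution attaining $\phi_j(1)$ shows that
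$$w(i,j)-\delta_l(j)\le\phi_j(0)-\phi_j(1).\tag{2}$$

We thin $O$ by systematic sampling. Write $O=\{j_1<j_2<\cdots\}$ and draw $u$ uniformly from $[0,1)$. Set
$$\gamma_{j_h}=\lfloor h\theta+u\rfloor-\lfloor(h-1)\theta+u\rfloor,$$
and set $\gamma_j=0$ outside $O$. Each $\gamma_{j_h}$ is 0 or 1 and has mean $\theta$. A window meets $O$ in consecutive values of $h$, so the sum telescopes and
$$\gamma(I)\le\lceil\theta\,|O\cap I|\rceil\le\lceil\theta N(I)\rceil\le d(I).$$

Let $y$ attain $f_{l-1}(x)$. Then $y+\gamma$ fits $ld$, and Lemma 3.2 with $r=0$ gives
$$f_l(x)-f_{l-1}(x)\ge\sum_{j\in O}\gamma_j\big(\phi_j(0)-\phi_j(1)\big).$$
Take expectations and apply (2). □

The next lemma combines the layers. We state it separately for reuse in Section 3.3.

**LEMMA 3.4.** *Let $O_1,\dots,O_n$ be an optimal allocation. Suppose that, for each advertiser $i$, inequality (1) holds for $O_i$ and all $l$, and that its top layer satisfies $f_g(x)\le\mathrm{val}_i(S_i)$. Then $\mathrm{ALG}\ge\min_i\Gamma_i\cdot\mathrm{OPT}$, where $\Gamma_i=1-(1+\theta_i)^{-g_i}$.*

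PROOF. Fix $i$ and put $\rho=1+\theta$. Multiply (1) by $\rho^{l-1}/(\rho^g-1)$, and add $\alpha_lf_l(x)$ to both sides:
$$\alpha_l\sum_{j\in O_i}\big(w(i,j)-\delta_l(j)\big)+\alpha_lf_l(x)\ \le\ \frac{\rho^lf_l(x)-\rho^{l-1}f_{l-1}(x)}{\rho^g-1}.$$
Sum over $l$. The $\alpha_l$ sum to 1, the right side telescopes, and $f_0\ge0$. Hence
$$\sum_{j\in O_i}w(i,j)-\sum_{j\in O_i}\Delta_i(j)+V_i(x_i)\ \le\ \frac{\mathrm{val}_i(S_i)}{\Gamma_i}.\tag{3}$$

The sets $O_i$ are disjoint, and every $\Delta_i(j)$ is nonnegative. By the assignment rule and $V_i(0)=0$,
$$\sum_i\sum_{j\in O_i}\Delta_i(j)\ \le\ \sum_j\max_i\Delta_i(j)\ =\ \sum_iV_i(x_i).$$
Summing (3) over $i$ therefore gives $\mathrm{OPT}\le\sum_i\mathrm{val}_i(S_i)/\Gamma_i$. □

We also need a numerical estimate.

**FACT 2.** *If $0\le\kappa<1$ and $\theta=(1-\kappa)/g$, then*
$$1-(1+\theta)^{-g}\ \ge\ \left(1-\frac1e\right)\left(1-\kappa-\frac1{2g}\right).$$

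To see this, put $\eta=\kappa+1/(2g)$. We may assume $\eta\le1$. We have $g\ln(1+\theta)\ge g\theta-g\theta^2/2\ge1-\eta$. The concave function $1-e^{\eta-1}$ lies above its chord on $[0,1]$, which is $(1-1/e)(1-\eta)$.

PROOF. (Theorem 3.1) Since $gd\le N$, Fact 1 gives $f_g(x)\le\mathrm{val}(S)$. Lemmas 3.3 and 3.4 now give the general bound.

For (b), we have $\theta_i=1/g_i$, and $(1+1/g)^g$ increases with $g$. Part (c) is the case $g_i=1$.

For (a), note that $g=\lceil\sqrt{B/2}\,\rceil\le B$. Every cap $N\ge B$ satisfies
$$\left\lfloor\frac Ng\right\rfloor\ge\frac{N-g+1}g\ge\frac{1-\kappa}g\,N,\qquad\text{where }\kappa=\frac{g-1}B.$$
Thus $\theta_i\ge(1-\kappa)/g$. Both $\kappa$ and $1/(2g)$ are at most $1/\sqrt{2B}$. By Fact 2, the ratio is at least
$$(1-1/e)\left(1-\sqrt{2/B}\right)\ \ge\ 1-1/e-1/\sqrt B.\qquad\square$$

For example, suppose that advertiser $i$ pays for at most $N_i$ impressions in any $D_i$ consecutive intervals. Part (b) with $g_i=N_i$ gives ratio $1-(1+1/B)^{-B}$, regardless of the lengths $D_i$. This equals the optimal deterministic ratio for unweighted matching with a single cap $B$ [8].

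### 3.3 Layered-Exp with Budgets

Now let impression $j$ have a size $s(i,j)\in(0,1]$ for advertiser $i$, revealed on arrival. A set is feasible if its total size in each window $I$ is at most a real budget $N(i,I)\ge B$. The definitions of $\mathrm{val}_i$, ALG and OPT are otherwise unchanged. Weights proportional to sizes give AdWords with overlapping pacing budgets.

The LP no longer has integral optima. We compensate by leaving one unit of slack in each layer and two more units for rounding at the end.

**Algorithm.** Assume $B>9$. Write $s_j=s(i,j)$, and set
$$g=\left\lceil\sqrt{B/2}\,\right\rceil,\qquad\kappa=\frac{g+2}B,\qquad\theta=\frac{1-\kappa}g,\qquad d(I)=\theta N(I)+1.$$
Here $\kappa\le1/\sqrt{2B}+3/B<1$. Use the unit values $v_j=w(i,j)/s_j$. Run Algorithm 1 with $s_je_j$ in place of $e_j$, and make the same replacement in the definition of $\delta_l(j)$.

**LEMMA 3.5.** *Suppose that $0\le y_j\le s_j$ for $j\in S$, and $y_j=0$ otherwise. There is a set $S'\subseteq S$ of weight at least $v\cdot y$ whose total size in each window $I$ is at most $y(I)+2$.*

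PROOF. Call $j$ *fractional* if $0<y_j<s_j$. While there are at least two fractional indices, take the first two. Move mass from the one with smaller unit value to the other, until one of them ceases to be fractional. If a single fractional index remains at the end, raise it to $s_j$. No operation decreases $v\cdot y$. Let $S'$ be the final support.

Fix a prefix $\{1,\dots,k\}$. While it contains at least two fractional indices, each move takes place inside it and preserves its total. Afterwards, at most one of its coordinates ever changes, and that coordinate stays in $[0,1]$. So every prefix total changes by at most 1, and every window total by at most 2. □

**THEOREM 3.2.** *If all sizes are at most 1 and all budgets are at least $B$, there is a deterministic algorithm with ratio at least $1-1/e-2/\sqrt B$, for arbitrary families of windows.*

PROOF. For $B\le9$ the bound is negative, so assume $B>9$. We verify the two hypotheses of Lemma 3.4.

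First, $gd(I)=(1-\kappa)N(I)+g\le N(I)-2$. Applying Lemma 3.5 to a solution attaining $f_g(x)$ gives $f_g(x)\le\mathrm{val}(S)$.

Second, fix a feasible set $O$ and a layer $l\ge1$, and define $\phi_j$ using $c=ld$. Let $\gamma_j=\theta s_j$ for $j\in O$, and $\gamma_j=0$ otherwise. Then $\gamma(I)+1\le d(I)$ for every window. Apply Lemma 3.2 with $r=1$ and with $y$ attaining $f_{l-1}(x)$:
$$f_l(x)-f_{l-1}(x)\ \ge\ \sum_{j\in O}\big(\phi_j(1)-\phi_j(1+\theta s_j)\big).$$
Since $\phi_j$ is concave and $s_j\le1$, its average rate of decrease on $[1,1+\theta s_j]$ is at least its average rate of decrease on $[0,s_j]$. Therefore
$$\phi_j(1)-\phi_j(1+\theta s_j)\ \ge\ \theta\big(\phi_j(0)-\phi_j(s_j)\big)\ \ge\ \theta\big(w(i,j)-\delta_l(j)\big).$$
The last inequality follows, as in (2), by adding impression $j$ to a solution attaining $\phi_j(s_j)$. This proves (1).

Finally, $\kappa+1/(2g)\le\sqrt{2/B}+3/B\le(\sqrt2+1)/\sqrt B$. Since $(1-1/e)(\sqrt2+1)<2$, Lemma 3.4 and Fact 2 give the stated ratio. □

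We do not claim that the error terms in Theorems 3.1(a) and 3.2 have the best possible order in $B$.

## 4. CAPS ON NON-CONTIGUOUS PERIODS

Lemma 3.1 relies on each capped set being consecutive in time. We show that the guarantee itself depends on this. The construction chains three copies of the usual triangular instance for online matching [11].

**THEOREM 4.1.** *Fix any positive integer $B$. Suppose that there are three intervals, and that each advertiser has a cap of $B$ on intervals $\{1,2\}$ and a cap of $B$ on intervals $\{1,3\}$. Even with unit sizes and 0/1 weights, no randomized online algorithm has competitive ratio greater than*
$$\frac{2e-1-e^{-2}}{2e+2}<0.579.$$

PROOF. Let $K$ be large, and put $n=\lceil eK^2\rceil$ and $L=n-K^2$. Give the advertisers, by a uniformly random bijection, the *single* labels $1,\dots,L$ and the *pair* labels $(p,q)$ with $1\le p,q\le K$.

Impressions arrive in rounds. Those in a round have weight 1 for the *target* labels listed below, and weight 0 for the rest.

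| Interval | Rounds | Impressions per round | Target labels |
|---|---|---|---|
| 1 | $r=1,\dots,L$ | $B$ | $r,\dots,L$ and all pairs |
| 2 | $r=1,\dots,K$ | $KB$ | $(p,q)$ with $p\ge r$ |
| 3 | $(p,r)$, in lexicographic order, $1\le p,r\le K$ | $B$ | $(p,q)$ with $q\ge r$ |

Offline, give round $r$ of interval 1 to label $r$. Give label $(p,q)$ a share of $B$ impressions from round $p$ of interval 2, and all of round $(p,q)$ of interval 3. This is feasible, so $\mathrm{OPT}\ge B(n+K^2)$.

Each round's target set $T$ is contained in, or disjoint from, every earlier target set. Permuting the labels within $T$ therefore does not change anything the algorithm has seen. It follows that each label in $T$ receives, in expectation, at most a $1/|T|$ share of the round.

A single label $r$ thus has expected value at most
$$B\sum_{s\le r}\frac1{n-s+1}\le B\ln\frac n{n-r}.$$
As $K\to\infty$, the sum of these bounds, divided by $Bn$, tends to
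$$\int_0^{1-1/e}-\ln(1-u)\,du=1-\frac2e.$$

Now consider a pair label $(p,q)$. Suppose that it receives $b$ impressions of weight 1 in interval 2 and $c$ in interval 3. Each cap covers two of the three intervals, so its value is at most $B+\min\{b,c,B\}$. Put $H_p=\sum_{r\le p}1/(K-r+1)$. Then $\mathbb E[b]\le BH_p$ and $\mathbb E[c]\le BH_q$, so its expected value is at most
$$B\big(1+\min\{H_p,H_q,1\}\big).$$
For fixed $z>0$, the fraction of indices $p$ with $H_p>z$ tends to $e^{-z}$. The average of $\min\{H_p,H_q,1\}$ over all pairs therefore tends to $\int_0^1e^{-2z}\,dz=(1-e^{-2})/2$.

Since $K^2/n\to1/e$, the expected ratio is at most
$$\frac{1-\dfrac2e+\dfrac1e\left(1+\dfrac{1-e^{-2}}2\right)}{1+\dfrac1e}+o(1)=\frac{2e-1-e^{-2}}{2e+2}+o(1).$$
Some fixed labeling satisfies the same bound. □

If the second cap is moved from intervals $\{1,3\}$ to intervals $\{2,3\}$, Theorem 3.1(b) gives ratio $1-(1+1/B)^{-B}$, which tends to $1-1/e$.
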